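# Private Everlasting Prediction with a Fixed Hypothesis Can Be Easier than Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor answers an unlimited stream of classification queries without releasing its hypothesis. Naor, Nissim, Stemmer and Yan [2023] showed that such a predictor can be converted into a private learner unless it updates its hypothesis using the queries. Their conversion enumerates the domain.

We show that no efficient conversion exists, under standard assumptions on bilinear groups, unless the polynomial hierarchy collapses. We construct a concept class with a polynomial-time everlasting predictor that selects one hypothesis, never changes it, and satisfies pure differential privacy against unbounded adversaries. Yet no polynomial-size learner for the class is differentially private, even with logarithmic $\varepsilon$ and inverse-polynomial $\delta$. The class is specified by polynomial advice, which can be removed if $\mathsf{UP}\not\subseteq\mathsf{coAM}$.

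The lower bound cannot come from an attack that only evaluates the hypothesis, since the predictor withstands all such attacks. Instead, we turn a private learner into an Arthur–Merlin proof of unsatisfiability. From the bilinear assumptions alone, the construction also gives a class that is efficiently learnable with one mistake but is not efficiently privately learnable. Earlier separations of this kind used primitives comparable to obfuscation.

## 1 Introduction

A private learner [Kasiviswanathan et al., 2008] publishes a classifier whose description must reveal little about any training example. A private predictor [Dwork and Feldman, 2018] keeps the classifier to itself and reveals only the labels it assigns to queries. This advantage shrinks as queries accumulate, because the answers eventually determine the classifier.

**Everlasting prediction.** Naor et al. [2023] constructed predictors that remain private for an unlimited number of queries. These predictors repeatedly retrain on the queries, whose privacy must then be protected as well. The following theorem motivates that design.

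**Theorem 1.1** (Naor et al., 2023, Theorem 3.3, informal). *Over a finite domain $X$, a private everlasting predictor whose hypotheses do not depend on the queries can be transformed into a private learner with essentially the same sample complexity.*

The transformation queries every point of $X$ and publishes the resulting table, so it takes time exponential in the length of an example. Publishing the predictor's program is no substitute: the program may contain training examples even when the function it computes is private. Theorem 1.1 therefore leaves open whether a predictor that ignores its queries can save running time.

### 1.1 Our contributions

**Theorem 1.1 cannot be made efficient.** Call a predictor *static* if it computes one circuit from its training set and answers every query with that circuit. This is the most restrictive case of Theorem 1.1. We prove:

**Theorem 1.2** (informal version of Theorems 5.2 and 5.3). *Assume SXDH, the existence of non-interactive witness-indistinguishable proofs, and that the polynomial hierarchy does not collapse. Then there is a concept class that has a polynomial-time static predictor with pure differential privacy, but has no polynomial-size approximately private learner.*

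Here the class and the predictor receive a circuit of polynomial size as advice. If $\mathsf{UP}\not\subseteq\mathsf{coAM}$, both are uniform. The required proofs exist under the decisional linear assumption [Groth et al., 2012], so all the cryptography rests on standard assumptions about bilinear groups.

**Hardness of private learning without obfuscation.** A variant of the class needs no assumption on the polynomial hierarchy.

**Theorem 1.3** (informal version of Observation 5.1 and Theorem 5.3). *Under the same cryptographic assumptions, there is a class that is learnable online in polynomial time with at most one mistake, but has no polynomial-size approximately private learner.*

**The construction.** Each example contains an encryption of its label, together with a key that decrypts the labels of other examples but not its own. A single positive example thus yields a program for the target concept. Examples also carry proofs of well-formedness. These permit two exceptional ciphertexts, on which keys may disagree arbitrarily. The predictor takes a noisy vote among the training keys, and spends privacy budget on the vote only at the exceptions.

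One exception can be made to encode the witness $w$ of an NP statement $y$. The lower bound has three steps.

- **Marking keys.** Without knowing $w$, one can prepare a key, indexed by a string $r$, whose vote on this exception is correlated with the parity $r\cdot w$.
- **Accuracy.** An efficient learner cannot recognize the exception or the marks. Its output distribution, as a function of $r$, must therefore have a large Fourier coefficient at $w$.
- **Privacy.** The string $r$ affects only one example. Differential privacy and Parseval's identity then allow only polynomially many large coefficients. A prover can list the candidates and certify that none is missing. If no candidate is a witness, $y$ is false.

### 1.2 Related work

**Private prediction.** Naor et al. [2023] note that their predictor is efficient for the encrypted thresholds of Bun and Zhandry [2016], which are hard to learn privately. That predictor stores queries and retrains on them, and its privacy is approximate. Later predictors [Stemmer, 2024; Yan, 2026; Sanyal, 2026] also evolve with the stream. Our predictor has no changing state, and so gives the queries perfect privacy.

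**Hardness of private learning.** Bun and Zhandry [2016] separated efficient learning from efficient private learning using order-revealing encryption with ideal leakage. Bun, Cohen and Desai [2024] extended the separation to online learners with a polynomial mistake bound, assuming functional encryption for all circuits among other things. Their attacks only evaluate the hypothesis, so they apply to static predictors too and cannot give Theorem 1.2. For the release of statistical queries, Goyal et al. [2018] obtained hardness from bilinear groups through risky traitor tracing. Theorem 1.3 is close to their work in spirit.

**Obfuscation and computational privacy.** Goldwasser and Rothblum [2007] and Brakerski et al. [2016] rule out statistically secure obfuscation by deriving a collapse of the polynomial hierarchy. We follow this general plan. A private learner, however, is only required to treat neighboring inputs alike, and only up to a factor $e^\varepsilon$. Bun, Chen and Vadhan [2016] and Ghazi et al. [2023] separate computational from statistical privacy for tasks other than learning. The latter work also compares the privacy of a circuit with the privacy of black-box access to it.

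**Borrowed techniques.** Keys that fail on one identity come from revocation schemes [Lewko et al., 2010], and our arguments about groups use the dual bases of Okamoto and Takashima [2010]. The exceptional clauses in the proofs follow Feige et al. [1999] and Badrinarayanan et al. [2016]. The search over prefixes is that of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993].

### 1.3 Discussion and open problems

1. Any proof of Theorem 1.2 must rule out statistically secure obfuscation (Section 3). Our assumption $\mathsf{coNP}\not\subseteq\mathsf{AM}$ is the usual one for that purpose.
2. The lower bound holds for $\delta\le 1/(100\lambda n)$, where $\lambda$ is the security parameter and $n$ is the sample size. This is optimal up to a factor $O(\lambda)$, since running the one-mistake learner on five randomly selected examples is $(0,5/n)$-private and sufficiently accurate.
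3. Our classes are designed for the separation. We do not know a natural class with the same behavior, or whether $\mathsf{coNP}\not\subseteq\mathsf{AM}$ suffices for a uniform class.

## 2 Preliminaries

### 2.1 Preliminaries from differential privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if replacing one input entry gives $(\varepsilon,\delta)$-indistinguishable outputs [Dwork et al., 2006b]. We use post-processing, basic adaptive composition, and preservation of indistinguishability under mixtures.

### 2.2 Preliminaries from private learning

An *$(\alpha,\beta,n)$-PAC learner* for $C$ receives $n$ independent examples from an arbitrary distribution $\mathcal D$, labeled by an arbitrary $c\in C$. With probability at least $1-\beta$ it outputs $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\alpha$. Hypotheses are described by circuits, which may be randomized. Every string is read as some circuit.

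**Definition 2.1.** At security parameter $\lambda$, an *$L$-bounded private learner* is a randomized circuit of size at most $L$ which, for some $1\le n\le L$, is a $(1/4,1/4,n)$-PAC learner whose output string is $(\ln L,\,1/(100\lambda n))$-differentially private. A sequence $(C_\lambda)$ is *efficiently privately learnable* if it has $\lambda^{O(1)}$-bounded private learners for all large $\lambda$.

Every polynomial-time private learner with constant $\varepsilon$ and negligible $\delta$ meets this definition.

### 2.3 Preliminaries from cryptography and complexity

We write $\approx_c$ for indistinguishability by circuits of size polynomial in $\lambda$. Distinguishers are non-uniform, so negligible terms can be taken uniform over all auxiliary inputs of a given polynomial length.

We fix groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p>2^\lambda$, with generators and a non-degenerate pairing. They are constructible in time $\mathrm{poly}(\lambda)$, and their elements have unique, efficiently recognizable encodings. For a vector $v$ over $\mathbb Z_p$, let $[v]_i$ denote its coordinate-wise encoding in $\mathbb G_i$. Given $[v]_1$ and $[k]_2$, the pairing tests whether $\langle v,k\rangle=0$.

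**Assumption 2.2.**

1. (SXDH) For $i=1,2$ and uniform $r,r',r''\in\mathbb Z_p$, we have $[(r,r',rr')]_i\approx_c[(r,r',r'')]_i$.
2. NP has non-interactive witness-indistinguishable (NIWI) proofs. That is, there is a one-message proof system without setup, with an efficient prover, a deterministic polynomial-time verifier, and perfect completeness and soundness, in which proofs of one statement from two witnesses are computationally indistinguishable.

The map $b\mapsto[(r,r',rr'+b)]_1$ is a perfectly binding and computationally hiding commitment. Applied bitwise, it gives a commitment $\mathrm{Com}$ to strings. Run with security parameter $\lambda^\gamma$, for a small constant $\gamma>0$, it gives a *short commitment* to a bit, with values in $\{0,1\}^\lambda\subset\mathbb Z_p$. Independent short commitments coincide with negligible probability. Let $\mathrm{bit}(z)=1$ if $z$ is a short commitment to $1$, and $\mathrm{bit}(z)=0$ otherwise.

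$\mathsf{UP}$ consists of the NP languages with a verifier accepting at most one witness per instance. $\mathsf{AM}$ contains all languages with constant-round public-coin proofs [Babai and Moran, 1988]. If $\mathsf{coNP}\subseteq\mathsf{AM}$, the polynomial hierarchy collapses [Boppana et al., 1987].

## 3 Towards a separation

**Definition 3.1** (static predictor). An *$(\alpha,\beta,\varepsilon,\delta,n)$-static predictor* for $C$ is an $(\alpha,\beta,n)$-PAC learner that computes a deterministic circuit $h$ whose *truth table* is $(\varepsilon,\delta)$-differentially private. It keeps $h$ secret and answers every query $x$ with $h(x)$.

A static predictor is a private everlasting predictor in the sense of Naor et al. [2023, Definition 3.4], with the same parameters. If two executions differ in a training example, the adversary's view is a post-processing of the truth table. If they differ in a query, whose answer is withheld, the views are identically distributed.

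Suppose that a statistically secure indistinguishability obfuscator exists. Pad $h$ to a fixed size and obfuscate it. The result is negligibly far from an obfuscation of the first circuit of that size equivalent to $h$, which is a post-processing of the truth table. Every efficient static predictor would then give an efficient private learner, so a separation must exclude such obfuscators.

With an ordinary indistinguishability obfuscator, the same argument gives a learner that is computationally private in the sense of Mironov et al. [2009]. We therefore cannot expect an efficient attack on the learner's output, and we use a prover instead.

## 4 Tools from prior works

**Binomial noise.** Let $\mathcal N_B$ be the distribution of the sum of $2B$ fair bits, minus $B$. It is supported on $[-B,B]$.

**Lemma 4.1** (Dwork et al., 2006a). *There is a constant $K_0$ such that, for $\varepsilon,\delta\in(0,1)$ and $B\ge K_0\varepsilon^{-2}\ln(2/\delta)$, the distributions $\mathcal N_B$ and $\mathcal N_B+1$ are $(\varepsilon,\delta)$-indistinguishable.*

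**Hidden rank.** Under SXDH, a random encoded matrix of rank one is indistinguishable from a uniform one. We use this fact in the following form.

**Lemma 4.2** (Boneh et al., 2008). *Assume SXDH. Let $U\subseteq\mathbb Z_p^N$ be a nonzero subspace given by a basis, and let $N,m\le\mathrm{poly}(\lambda)$. For independent uniform $f,g_1,\dots,g_m\in U$ and $t_1,\dots,t_m\in\mathbb Z_p$, and for $i=1,2$,*
$$([t_1f]_i,\dots,[t_mf]_i)\approx_c([g_1]_i,\dots,[g_m]_i).$$

**Proving that distributions are close.**

**Lemma 4.3** (Bhatnagar et al., 2010, Section 3.2). *The following promise problem has a constant-round public-coin proof. The input is two sampling circuits and a fraction $\theta\le1/3$, given in unary. On yes instances the sampled distributions have total variation distance at most $\theta$. On no instances the distance exceeds $3\theta$.*

## 5 The Construction

Let $V:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$ be a circuit of size at most $\lambda^2$. Call $V$ *unambiguous* if each $y$ has at most one $w$ with $V(y,w)=1$. Put $N=\lambda+5$ and $\hat w=(w,1)\in\mathbb Z_p^{\lambda+1}$.

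**Examples.** A *tag* is a tuple $\tau=([a_0]_1,[a_1]_1,[a_2]_1,d_1,d_2)$, where $a_i\in\mathbb Z_p^N$ and $d_1,d_2$ are strings intended as commitments. The committed messages below are padded to a fixed length, and $\bot$ is a distinguished message. Write $a(z)=a_1-za_2$.

An example is a string $x=(\tau,z,[v]_1,[k]_2,\pi)$. It has an *identity* $z\in\{0,1\}^\lambda$, a *ciphertext* $[v]_1\in\mathbb G_1^N$ and a *key* $[k]_2\in\mathbb G_2^N$. It is *valid* if
$$\langle a_0,k\rangle=\langle a(z),k\rangle=0,\qquad \langle a_2,k\rangle\neq0,$$
and $\pi$ is an accepted NIWI proof that $(\tau,z,[v]_1)$ satisfies at least one of the following clauses.

- **(P0)** $z$ is a short commitment to a bit $b$, and $v=sa_0+\sigma a(z)$ for some $s,\sigma\in\mathbb Z_p$, where $\sigma\ne0$ if and only if $b=1$.
- **(P1)** $d_1$ is a commitment to $[v]_1$.
- **(P2)** $d_2$ is a commitment to a pair $(y,M)$ with $M\in\mathbb Z_p^{N\times(\lambda+1)}$, and $v=M\hat w$ for some $w$ with $V(y,w)=1$.

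Validity is decidable in polynomial time given $V$. A ciphertext is *exceptional* for $\tau$ if (P1) or (P2) holds. If $V$ is unambiguous, perfect binding implies that every tag has at most two exceptional ciphertexts.

Let $x,x'$ be valid examples with the same tag, and suppose the ciphertext of $x$ is not exceptional. Then $x$ satisfies (P0), so $\langle v,k'\rangle=\sigma(z'-z)\langle a_2,k'\rangle$. Hence
$$\langle v,k'\rangle\neq0\quad\Longleftrightarrow\quad \mathrm{bit}(z)=1\ \text{ and }\ z'\ne z.\tag{1}$$

**Concepts.** A tag is *honest* if $a_0,a_1,a_2$ are linearly independent and $d_1,d_2$ are commitments to $\bot$. An honest tag has no exceptional ciphertexts. The class $C_V$ contains one concept for each honest tag:
$$c_\tau(x)=1\quad\Longleftrightarrow\quad x\text{ is valid, has tag }\tau,\text{ and }\mathrm{bit}(z)=1.$$
This concept has a polynomial-size circuit, because a valid example with tag $\tau$ has $\mathrm{bit}(z)=1$ exactly when $v\notin\mathrm{span}(a_0)$.

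**Observation 5.1.** *For every $V$, the class $C_V$ is learnable online in polynomial time with at most one mistake.*

Indeed, predict $0$ until a positive example $x'$ appears. By (1), from then on $x$ is positive exactly when it is valid, has the tag of $x'$, and satisfies $z=z'$ or $\langle v,k'\rangle\ne0$.

---

**Algorithm `StaticVote`**

**Input:** A labeled database $S$, the circuit $V$, and an integer $B\ge1$.

1. Keep only the valid examples labeled $1$. Let $m(\tau)$ count those with tag $\tau$, and let $m(\tau,z)$ count those with tag $\tau$ and identity $z$. Add independent $\mathcal N_B$ noise to each nonzero counter.
2. Let $\tau^\circ$ be the lexicographically first tag with noisy count at least $12B$. If there is none, select $h\equiv0$ and stop. Let $z^\circ$ be the first identity for which the noisy value of $m(\tau^\circ,z^\circ)$ is at least $5B$, or $z^\circ=\bot$ if there is none.
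3. Let $\mathrm{votes}(v)$ count the kept examples with tag $\tau^\circ$ whose key $k'$ has $\langle v,k'\rangle\ne0$. Choose $2B$ independent random affine functions over $\mathbb F_2$ of the string $[v]_1$. Let $\nu(v)$ be the integer sum of their values, minus $B$.
4. Select the circuit $h$ that outputs $1$ exactly when $x$ is valid, has tag $\tau^\circ$, and satisfies
$$z=z^\circ\qquad\text{or}\qquad \mathrm{votes}(v)+\nu(v)>B.$$

---

The next theorem is proved in Appendix A. It uses no hardness assumption.

**Theorem 5.2** (static prediction). *Let $V$ be unambiguous and let $\alpha,\beta,\varepsilon,\delta\in(0,1/2)$. For a suitable $B$, `StaticVote` is an $(\alpha,\beta,\varepsilon,\delta,n)$-static predictor for $C_V$ with*
$$n=O\!\left(\frac{\log(1/\delta)}{\alpha\varepsilon^2}+\frac{\log(1/\beta)}{\alpha}\right).$$
*A modification achieves $\delta=0$ with $n=O\big((\mathrm{poly}(\lambda)+\log\frac1{\varepsilon\beta})/(\alpha\varepsilon^2)\big)$. In both cases, training and answering a query take time $\mathrm{poly}(\lambda,n)$.*

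The lower bound is proved in Appendices B and C.

**Theorem 5.3** (hardness of private learning). *Under Assumption 2.2, the sequence $(C_{V_\lambda})$ is not efficiently privately learnable in each of the following cases:*

1. *for the constant circuits $V_\lambda\equiv1$;*
2. *for some polynomial-time constructible sequence of unambiguous circuits, if $\mathsf{UP}\not\subseteq\mathsf{coAM}$;*
3. *for some sequence of unambiguous circuits, if $\mathsf{coNP}\not\subseteq\mathsf{AM}$.*

## A Analysis of Algorithm `StaticVote` – proof of Theorem 5.2

Set $B=\lceil 36K_0\varepsilon^{-2}\ln(12/\delta)\rceil$ and $n=\lceil(26B+8\ln(2/\beta))/\alpha\rceil$. In the analysis we may add noise to the zero counters too, since they cannot reach either threshold.

**Claim A.1.** *Suppose that Step 2 selects $(\tau^\circ,z^\circ)$ with positive probability on $S$ or on a neighbor of $S$. Run Steps 3 and 4 on $S$ with this pair. Then $h(x)=\mathrm{bit}(z)$ for every valid $x$ with tag $\tau^\circ$, identity $z\ne z^\circ$, and a ciphertext that is not exceptional.*

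*Proof.* If $\mathrm{bit}(z)=0$, then $\mathrm{votes}(v)=0$ by (1). Since $\nu(v)\le B$, we get $h(x)=0$.

If $\mathrm{bit}(z)=1$, then (1) gives $\mathrm{votes}(v)=m(\tau^\circ)-m(\tau^\circ,z)$. When $z^\circ\ne\bot$, this is at least $m(\tau^\circ,z^\circ)\ge4B-1$. When $z^\circ=\bot$, it is at least $(11B-1)-(6B+1)$. Both bounds exceed $2B$, so $h(x)=1$. ∎

**Claim A.2** (privacy). *The truth table of $h$ is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Fix neighboring databases. At most four counters differ between them, each by one. By Lemma 4.1, the outcomes of Step 2 are $(4\varepsilon/6,4\delta/6)$-indistinguishable.

Fix an outcome $(\tau^\circ,z^\circ)$ that is possible on either database. The tag determines at most two exceptional ciphertexts. By Claim A.1, on both databases the truth table is the same function of the values $\mathrm{votes}(v)+\nu(v)$ at these ciphertexts. Each vote count changes by at most one, and the values of $\nu$ at two distinct ciphertexts are independent samples of $\mathcal N_B$. This stage is therefore $(2\varepsilon/6,2\delta/6)$-indistinguishable. The claim follows by composition. ∎

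**Claim A.3** (accuracy). *On a sample labeled by $c_\tau\in C_V$, the error of $h$ is at most $\alpha$ with probability at least $1-\beta/2$.*

*Proof.* Only $\tau$ can be selected, and it has no exceptional ciphertexts. If $z^\circ\ne\bot$, then $z^\circ$ is the identity of a positive example, so $\mathrm{bit}(z^\circ)=1$. By Claim A.1, $h=c_\tau$ whenever a tag is selected. Otherwise $h\equiv0$.

If the positive examples have mass at most $\alpha$, both outcomes are accurate. If their mass is larger, the Chernoff bound gives $m(\tau)\ge\alpha n/2\ge13B$ except with probability $e^{-\alpha n/8}\le\beta/2$. In that case $\tau$ is selected. ∎

**Pure privacy.** We use the folklore method of mixing with a uniform output. Every function that the algorithm can select, on any database, has a circuit described by $\ell=\mathrm{poly}(\lambda)$ bits, where $\ell$ does not depend on $n$ or $B$. This circuit stores $\tau^\circ$, $z^\circ$, and the exceptional ciphertexts with the outcomes of their votes. It also stores one key with identity $z^\circ$ or, if $z^\circ=\bot$, two keys with distinct identities. Such keys exist by the counts in Claim A.1, and by (1) they determine the remaining values.

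Let $\xi\in[\beta/4,\beta/2]$ be a power of two. With probability $\xi$, select a uniformly random $\ell$-bit description of a deterministic circuit. Otherwise run `StaticVote` with $\delta=\varepsilon\xi2^{-\ell}$. The total failure probability is at most $\beta$.

Let $P_S(f)$ and $P_0(f)$ be the probabilities of the function $f$ under `StaticVote` and under the random description, respectively. If $P_S(f)>0$, then $P_0(f)\ge2^{-\ell}$, and so $\delta\le(e^\varepsilon-1)\xi P_0(f)$. For neighboring $S,S'$, Claim A.2 now gives
$$(1-\xi)P_S(f)+\xi P_0(f)\le e^\varepsilon\big((1-\xi)P_{S'}(f)+\xi P_0(f)\big).$$
This inequality is immediate when $P_S(f)=0$. Hence the truth table is $(\varepsilon,0)$-differentially private. ∎

## B Two Indistinguishability Claims

Fix identities $z_1,\dots,z_{n+1}$, where $n\le\mathrm{poly}(\lambda)$, and write $z^*=z_{n+1}$. Let $K(z)=\{a_0,a(z)\}^\perp$. We compare three distributions of the tuple
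$$\big([a_0]_1,[a_1]_1,[a_2]_1,\ [v^*]_1,\ [k_1]_2,\dots,[k_{n+1}]_2\big).\tag{2}$$
In each, "random" vectors are uniform subject to joint linear independence, and the keys are independent given these vectors.

- **$\mathrm{Real}(b)$**, for a bit $b$. Choose random $a_0,a_1,a_2,a_3$. Let $k_j$ be uniform in $K(z_j)\cap a_3^\perp$. Let $v^*=sa_0+\sigma a(z^*)$ with $s$ uniform, where $\sigma=0$ if $b=0$ and $\sigma$ is uniform nonzero if $b=1$.
- **$\mathrm{Ideal}(m)$**, for $m\in\{0,1\}^{n+1}$. Choose random $a_0,a_1,a_2,v^*$. Let $k_j$ be uniform in $K(z_j)$ if $m_j=1$, and uniform in $K(z_j)\cap(v^*)^\perp$ if $m_j=0$.
- **$\mathrm{Marked}(w;\mu_1,\dots,\mu_{n+1})$**, for $w\in\{0,1\}^\lambda$ and *marks* $\mu_j\in\mathbb Z_p^{\lambda+1}$. Choose $a_0,a_1,a_2$ and the $\lambda+1$ columns of $M$ at random. Let $v^*=M\hat w$, and let $k_j$ be uniform in
$$K(z_j,\mu_j)=\{k\in K(z_j):M^{\mathsf T}k\in\mathrm{span}(\mu_j)\}.$$

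The proofs ignore statistical errors of $O(1/p)$.

**Claim B.1.** *If $z_j\ne z^*$ for all $j\le n$, then $\mathrm{Real}(b)\approx_c\mathrm{Ideal}(b,\dots,b,0)$.*

*Proof.* Condition on $a_1,a_2$ and the plane $U=\mathrm{span}(a_0,a_3)$. These suffice to sample the keys, and $a_0$ is a uniform nonzero vector of $U$. By Lemma 4.2 in $\mathbb G_1$, we may replace $(a_0,sa_0)$ with two independent uniform vectors of $U$. They span $U$, so we may call them $a_0,a_3$. Now $v^*=a_3+\sigma a(z^*)$, and $k_j$ is uniform in $K(z_j)\cap a_3^\perp$. For $b=0$, this is $\mathrm{Ideal}(0,\dots,0)$.

For $b=1$, the vectors $a_0,a_1,a_2,v^*$ are random and independent of $\sigma$. Condition on them. The key $k_j$ is obtained by choosing a uniform $\rho_j\in\mathbb Z_p$ and then a uniform solution of
$$\langle a_0,k_j\rangle=0,\quad\langle a_1,k_j\rangle=z_j\rho_j,\quad\langle a_2,k_j\rangle=\rho_j,\quad\langle v^*,k_j\rangle=(z_j-z^*)\sigma\rho_j.$$
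By linearity, $[k_j]_2$ can be sampled from $[(\rho_j,\sigma\rho_j)]_2$. Lemma 4.2 in $\mathbb G_2$, applied to the space $\mathbb Z_p^2$, replaces these pairs with independent uniform pairs. The last inner product then becomes uniform and independent of $\rho_j$ for $j\le n$, and remains zero for $j=n+1$. This is $\mathrm{Ideal}(1,\dots,1,0)$. ∎

**Claim B.2.** *$\mathrm{Marked}(w;\mu_1,\dots,\mu_{n+1})\approx_c\mathrm{Ideal}(m)$, where $m_j=1$ if and only if $\langle\mu_j,\hat w\rangle\ne0$.*

*Proof.* Let $M_1,\dots,M_\lambda$ be the first $\lambda$ columns of $M$. The last coordinate of $\hat w$ is $1$, so $a_0,a_1,a_2,v^*,M_1,\dots,M_\lambda$ are $N-1$ random vectors. Complete them to a uniformly random basis, and let $g_0,g_1,g_2,g_3,f_1,\dots,f_\lambda,f$ be the dual basis. The keys are distributed as
$$k_j=\rho_j(z_jg_1+g_2)+\gamma_j\Big(\langle\mu_j,\hat w\rangle g_3+\sum_{i\le\lambda}\mu_{j,i}f_i\Big)+t_jf,$$
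for independent uniform $\rho_j,\gamma_j,t_j\in\mathbb Z_p$.

Let $U=\{a_0,a_1,a_2,v^*\}^\perp=\mathrm{span}(f_1,\dots,f_\lambda,f)$. Condition on $a_0,a_1,a_2,v^*$ and on all dual vectors except $f$. Then $f$ is uniform in $U\setminus\mathrm{span}(f_1,\dots,f_\lambda)$, which is within $1/p$ of uniform in $U$.

By Lemma 4.2 in $\mathbb G_2$, we may replace the vectors $t_jf$ with independent uniform vectors of $U$. These absorb the terms involving $f_1,\dots,f_\lambda$. Since $K(z_j)=\mathrm{span}(z_jg_1+g_2,\,g_3)+U$, the resulting key is uniform in $K(z_j)$ if $m_j=1$, and uniform in $K(z_j)\cap(v^*)^\perp$ if $m_j=0$. ∎

## C Hardness of Private Learning – proof of Theorem 5.3

Fix a constant $\kappa$, and let $\lambda$ be sufficiently large in terms of $\kappa$. Throughout, $V$ is any circuit as in Section 5, $y\in\{0,1\}^\lambda$, and $\mathcal A$ is a randomized circuit of size at most $\lambda^\kappa$ that maps $n\le\lambda^\kappa$ labeled examples to a hypothesis. We assume that $\mathcal A$ is accurate or private only where stated. Put
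$$\eta=\frac1{100\lambda n}.$$

### C.1 Three experiments

Given a tag, a *regular example* is generated as follows. Choose a uniform label $b$ and a short commitment $z$ to $b$. Form $[sa_0+\sigma a(z)]_1$ with $s,\sigma$ as in $\mathrm{Real}(b)$, and prove clause (P0). These steps require only the tag. Each experiment specifies how the key is chosen.

**The real experiment.** Choose random $a_0,\dots,a_3$, and let $d_1,d_2$ be commitments to $\bot$. Generate $n+1$ independent regular examples, with keys uniform in $K(z)\cap a_3^\perp$. Run $\mathcal A$ on the first $n$ to obtain $h$. Let $\mathrm{acc}(\mathcal A)$ be the probability that $h$ predicts the label of the last example $x^*$.

The tag is honest, and the examples are i.i.d. given the tag and $a_3$. They are labeled by $c_\tau$ unless some key has $\langle a_2,k\rangle=0$, which has negligible probability. Thus a $(1/4,1/4,n)$-PAC learner for $C_V$ satisfies
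$$\mathrm{acc}(\mathcal A)\ge 9/16-\mathrm{negl}(\lambda)>0.56.\tag{3}$$

**The ideal experiment, for $m\in\{0,1\}^n$.** Choose the labels and identities of $n$ regular examples, and let $z^*$ be a short commitment to $0$. Sample the tuple (2) from $\mathrm{Ideal}(m,0)$. Set $d_1=\mathrm{Com}([v^*]_1)$ and $d_2=\mathrm{Com}(\bot)$. Complete the regular examples with keys $k_1,\dots,k_n$, and run $\mathcal A$ on them to obtain $h$. Form $x^*$ from $z^*$, $[v^*]_1$, $[k_{n+1}]_2$ and a proof of clause (P1). Define $q(m)=\Pr[h(x^*)=1]$.

**The marked experiment, for marks $\mu_1,\dots,\mu_n$.** Choose $a_0,a_1,a_2,M$ at random. Set $d_1=\mathrm{Com}(\bot)$ and $d_2=\mathrm{Com}(y,M)$. Generate $n$ regular examples, where the $j$th key is uniform in $K(z_j,\mu_j)$. Run $\mathcal A$ on them and output
$$o=(a_0,a_1,a_2,\ M,\ \text{the coins of }d_1\text{ and }d_2,\ h).$$

The marked experiment requires no witness for $y$. Given a witness $w$, we define a randomized test $T_w$ on its output. The test forms $x^*$ from a short commitment $z^*$ to $0$, the ciphertext $[M\hat w]_1$, a uniform key in $K(z^*,0)$, and a proof of clause (P2). It returns $h(x^*)$.

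**Claim C.1.** *$q(1^n)-q(0^n)=2\,\mathrm{acc}(\mathcal A)-1\pm\mathrm{negl}(\lambda)$.*

*Proof.* Start from the real experiment, conditioned on the label $b$ of $x^*$. Each of the following changes has a negligible effect on $\Pr[h(x^*)=1]$.

1. Let $d_1$ commit to the ciphertext of $x^*$. This ciphertext can be sampled before $d_1$, and no proof uses the coins of $d_1$, so hiding applies.
2. Prove (P1) instead of (P0) in $x^*$, by witness indistinguishability.
3. Replace $\mathrm{Real}(b)$ with $\mathrm{Ideal}(b,\dots,b,0)$. Once the identities and their openings are fixed, the experiment can be run from the tuple (2) alone. The identities are distinct except with negligible probability, so Claim B.1 applies.
4. Let $z^*$ commit to $0$. Its opening is no longer used, so hiding applies.

The result is the ideal experiment for $b^n$. Hence $\mathrm{acc}(\mathcal A)=\frac12q(1^n)+\frac12(1-q(0^n))\pm\mathrm{negl}(\lambda)$. ∎

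**Claim C.2.** *If $V(y,w)=1$, then in the marked experiment $\Pr[T_w(o)=1]=q(m)\pm\mathrm{negl}(\lambda)$, where $m_j=1$ if and only if $\langle\mu_j,\hat w\rangle\ne0$.*

*Proof.* The bit $h(x^*)$ is computed efficiently from the labeled training examples and $x^*$, so it suffices to change their joint distribution indistinguishably.

First let $d_1$ commit to $[M\hat w]_1$, by hiding. Next prove (P1) instead of (P2) in $x^*$, by witness indistinguishability. No proof now uses the coins of $d_2$, so we may let $d_2$ commit to $\bot$. Given the identities and their openings, all examples can now be generated from the tuple (2), which has distribution $\mathrm{Marked}(w;\mu_1,\dots,\mu_n,0)$. By Claim B.2 we may replace it with $\mathrm{Ideal}(m,0)$. ∎

### C.2 Witnesses and Fourier coefficients

For bit strings, $r\cdot w$ denotes the inner product modulo $2$. For $r\in\{0,1\}^\lambda$ and a bit $b$, let $Q_{r,b}$ be the output distribution of the following process. Choose $J$ uniformly in $[n]$. Choose $t$ uniformly among the $\lambda$ integers in $\{0,\dots,2\lambda-1\}$ of parity $b$. Run the marked experiment with
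$$\mu_j=(0,\dots,0,1)\ \text{ for }j<J,\qquad\mu_J=(r,-t),\qquad\mu_j=0\ \text{ for }j>J.$$

For a prefix $u\in\{0,1\}^i$, where $0\le i\le\lambda$, define a distribution $R_{u,b}$ as follows. Choose uniform $r'\in\{0,1\}^i$ and $r''\in\{0,1\}^{\lambda-i}$. Sample $o\sim Q_{r'r'',\,(r'\cdot u)\oplus b}$ and output $(r'',o)$. Let $W(u)$ be the total variation distance between $R_{u,0}$ and $R_{u,1}$.

**Claim C.3** (prefixes of witnesses are heavy). *If $\mathrm{acc}(\mathcal A)\ge0.55$ and $V(y,w)=1$, then $W(u)\ge10\eta-\mathrm{negl}(\lambda)$ for every prefix $u$ of $w$.*

*Proof.* The value $\langle\mu_J,\hat w\rangle$ vanishes exactly when $t$ equals the integer $\sum_i r_iw_i$. In $Q_{r,b}$, this happens with probability $1/\lambda$ if $b=r\cdot w$, and never otherwise. Let $\bar q=\mathbb E_J\,q(1^J0^{n-J})$. Claim C.2 and a telescoping sum over $J$ give
$$\Pr_{o\sim Q_{r,b}}[T_w(o)=1]=\bar q-\mathbf 1[b=r\cdot w]\cdot\frac{q(1^n)-q(0^n)}{\lambda n}\pm\mathrm{negl}(\lambda).$$
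By Claim C.1, the fraction is at least $10\eta-\mathrm{negl}(\lambda)$.

Write $w=uw''$. In $R_{u,b}$, the indicator equals $1$ exactly when $b=r''\cdot w''$, whatever the value of $r'$. So for every fixed $r''$, the test $T_w$ distinguishes $b=0$ from $b=1$ with advantage at least $10\eta-\mathrm{negl}(\lambda)$. The string $r''$ is part of the output and has the same distribution in both cases, so averaging over it proves the claim. ∎

**Claim C.4** (few prefixes are heavy). *If $\mathcal A$ is $(\varepsilon,\eta)$-differentially private, then for each $i$ at most $e^{2\varepsilon}/(4\eta^2)$ strings $u\in\{0,1\}^i$ have $W(u)>2\eta$.*

*Proof.* The pair $(r,b)$ affects only the $J$th training example, which is not itself included in $o$. Condition on $J$, on the parts of $o$ other than $h$, and on the other examples. Differential privacy then shows that every $Q_{r,b}$ is $(\varepsilon,\eta)$-indistinguishable from $Q^\circ=Q_{0,0}$. Taking the pointwise minimum of $Q_{r,b}$ and $e^\varepsilon Q^\circ$, we can write
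$$Q_{r,b}(o)=F_{r,b}(o)Q^\circ(o)+E_{r,b}(o),$$
where $0\le F_{r,b}\le e^\varepsilon$ and $E_{r,b}$ is nonnegative with total mass at most $\eta$.

By the definition of $R_{u,b}$,
$$W(u)=\frac12\,\mathbb E_{r''}\sum_o\Big|\mathbb E_{r'}\big[(-1)^{r'\cdot u}\big(Q_{r'r'',0}(o)-Q_{r'r'',1}(o)\big)\big]\Big|.$$
Let $G_{r'',o}(r')=F_{r'r'',0}(o)-F_{r'r'',1}(o)$, so that $|G_{r'',o}|\le e^\varepsilon$. The terms $E_{r,b}$ contribute at most $\eta$ to $W(u)$. Therefore
$$W(u)\le\eta+\frac12\,\mathbb E_{r'',\,o\sim Q^\circ}\big|\widehat{G_{r'',o}}(u)\big|.$$
By Jensen's inequality and Parseval's identity,
$$\sum_{u\in\{0,1\}^i}\max\{W(u)-\eta,0\}^2\le\frac14\,\mathbb E_{r'',o}\sum_u\widehat{G_{r'',o}}(u)^2\le\frac{e^{2\varepsilon}}4.$$
Each $u$ with $W(u)>2\eta$ contributes more than $\eta^2$ to the left-hand side. ∎

### C.3 Proving that there is no witness

The real experiment and the distributions $R_{u,b}$ can be sampled to within statistical error $2^{-\lambda}$ by polynomial-size circuits. These circuits are efficiently constructible from $V$, $y$, $\mathcal A$ and $u$.

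---

**Protocol `NoWitness`**

**Parameter:** $\kappa$. **Common input:** $V$ and $y$.

1. Merlin sends $n\le\lambda^\kappa$ and a circuit $\mathcal A$ of size at most $\lambda^\kappa$. He also sends a binary tree of depth at most $\lambda$, with at most $\lambda^{2\kappa+1}/(4\eta^2)$ internal nodes, each of which has two children. Nodes are identified with bit strings.
2. Arthur estimates $\mathrm{acc}(\mathcal A)$ to within $0.005$, with failure probability at most $1/10$. He rejects if the estimate is below $0.555$.
3. Arthur rejects if some leaf $u$ of depth $\lambda$ has $V(y,u)=1$.
4. For every other leaf $u$, the parties apply Lemma 4.3 to the samplers of $R_{u,0}$ and $R_{u,1}$, with $\theta=3\eta$. These protocols run in parallel, amplified to total error at most $1/10$. Arthur accepts if all of them accept.

---

This is a constant-round public-coin protocol with a polynomial-time verifier.

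**Claim C.5.** *If $y$ has a witness, Arthur accepts with probability at most $1/5$ against any Merlin. If $y$ has no witness and $C_V$ has a $\lambda^\kappa$-bounded private learner, some Merlin makes Arthur accept with probability at least $4/5$.*

*Proof.* Suppose $V(y,w)=1$, and fix Merlin's first message. If $\mathrm{acc}(\mathcal A)<0.55$, Step 2 rejects unless the estimate fails. Otherwise, consider the leaf $u$ that is a prefix of $w$. If $u=w$, Step 3 rejects. If not, Claim C.3 shows that the two samplers for $u$ are at distance greater than $9\eta$, so Step 4 rejects except with probability $1/10$. This argument does not require $\mathcal A$ to be private.

Now suppose that $y$ has no witness. Merlin sends the private learner. He grows the tree from the root by splitting every node $u$ with $|u|<\lambda$ and $W(u)>2\eta$. By Claim C.4 with $e^\varepsilon=\lambda^\kappa$, the tree has the permitted size. By (3), Step 2 passes unless the estimate fails, and Step 3 always passes. Every leaf in Step 4 has $W(u)\le2\eta$, so its samplers are at distance at most $3\eta$. Arthur therefore accepts with probability at least $4/5$. ∎

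**Proof of Theorem 5.3.**

*Case 1.* Let $V_\lambda\equiv1$, and suppose that $\mathcal A$ is a $\lambda^\kappa$-bounded private learner. Every $w\in\{0,1\}^\lambda$ is a witness for $y=0^\lambda$. By (3) and Claim C.3, all $2^\lambda$ of these strings have $W(w)>2\eta$. Claim C.4 allows only polynomially many, a contradiction for large $\lambda$.

*Case 2.* Let $\mathcal L\in\mathsf{UP}\setminus\mathsf{coAM}$. Choose a constant $\kappa'$ such that, on instances of sufficiently large length $j$, an unambiguous verifier for $\mathcal L$ has circuit size and witness length at most $j^{\kappa'}$. Let $V_\lambda$ run this verifier on the first $\lfloor\lambda^{1/\kappa'}\rfloor$ bits of $y$, and require the unused bits of $w$ to be zero. These circuits are unambiguous, constructible in polynomial time, and of size $O(\lambda)$.

Suppose that $C_{V_\lambda}$ has a $\lambda^\kappa$-bounded private learner for all large $\lambda$. By Claim C.5, running `NoWitness` with $\lambda=j^{\kappa'}$ on instances of length $j$ places the complement of $\mathcal L$ in $\mathsf{AM}$. This is a contradiction.

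*Case 3.* For a circuit $V$, let $L(V)$ be the least $L$ for which $C_V$ has an $L$-bounded private learner, or $\infty$ if there is none. Among the finitely many unsatisfiable circuits of size at most $\lambda^2$, let $V_\lambda$ maximize $L(V)$. This circuit is unambiguous.

Suppose that $L(V_\lambda)\le\lambda^\kappa$ for all large $\lambda$. Then $C_V$ has a $\lambda^\kappa$-bounded private learner for *every* unsatisfiable $V$ of size at most $\lambda^2$. Given a formula $\varphi$ of length $\lambda$, run `NoWitness` on $V(y,w)=\varphi(w)$ and $y=0^\lambda$. By Claim C.5, this protocol is complete and sound for the unsatisfiability of $\varphi$. Hence $\mathsf{coNP}\subseteq\mathsf{AM}$, a contradiction. ∎
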